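# On the Boundary between Tractable and NP-hard Anonymization Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal anonymization by suppression is polynomial for 2-anonymity and 2-diversity, and NP-hard for 3-anonymity, 3-diversity and $t$-closeness. These facts were proved one principle at a time. We ask which property of a privacy principle determines its complexity.

We give a dichotomy for all monotone principles over a fixed set of sensitive values that are convex or forbid groups of one row. The problem is polynomial if every admissible group that cannot be split further is a pair or is factor-critical, and it is NP-hard otherwise. When the admissible distributions form a rational polytope, the criterion says that all vertices are half-integral. The algorithm solves a generalization of Simplex Matching in strongly polynomial time.

As an application, we determine the complexity of $t$-closeness for every metric, overall distribution and threshold. It is NP-hard for every $t<1$ even on entirely binary tables, and it has exactly one nontrivial polynomial family with $t>0$.

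## 1 Introduction

An organization that publishes individual records has to prevent readers from linking a person to a sensitive value, such as a disease. A standard method divides the records into groups and replaces by $\star$ every quasi-identifier on which a group disagrees. A *privacy principle* says which groups are safe.

The $k$-anonymity principle [21] asks for at least $k$ records in each group. The $l$-diversity principle [16] asks for varied sensitive values. The $t$-closeness principle [12] asks that their distribution be within Earth-Mover Distance (EMD) $t$ of the distribution in the whole table.

Even one principle can have several readings. Table 1 compares three readings of 2-diversity.

| Diseases in the group | No value in more than half of the rows | Entropy at least one bit | At least two distinct values |
|---|---|---|---|
| Flu, Cancer | yes | yes | yes |
| Flu, Asthma, Cancer | yes | yes | yes |
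| Flu (four times), Asthma, Cancer | no | yes | yes |
| Flu, Flu, Cancer | no | no | yes |

*Table 1: Frequency, entropy and distinct 2-diversity.*

### 1.1 The Model and the Question

Following Meyerson and Williams [17], we minimize the number of suppressed cells. Liang and Yuan [13] proved two contrasting results in this model. First, $t$-closeness is NP-hard for every constant $t\in[0,1)$. Second, frequency 2-diversity is polynomial, because its groups split into pairs and triples of a special kind.

Both principles require the distribution of each group to lie in a polytope. It is therefore natural to ask which polytopes, and more generally which principles, are tractable. One might guess that the answer is "those with groups of at most three rows". This guess fails in both directions.

### 1.2 Our Contributions

Join two rows of a group by an edge if they would form an admissible group by themselves. We show that tractability depends on whether the unsplittable groups are factor-critical in this graph (Theorem 1). The theorem covers $k$-anonymity, all three readings of $l$-diversity, $t$-closeness with a fixed overall distribution, and their conjunctions.

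For convex principles the criterion is geometric: the admissible rational distributions must be convex combinations of admissible half-integral ones. In all other convex cases, the problem is NP-hard even with binary quasi-identifiers. This has the following consequences.

- **$t$-closeness is classified completely** (Theorem 7). With three or more sensitive values, it is NP-hard for every metric, distribution and threshold, unless every group is admissible. Two sensitive values already give hardness for every $t<1$. The reductions in [13] use three values for $t<1/3$, four for $1/3\le t<1/2$, and unboundedly many for $t\ge1/2$.
- **The readings of 2-diversity differ** (Corollary 2). The entropy and distinct versions are NP-hard. The frequency version stays polynomial with two sensitive attributes, but not with three.
- **Some tractable principles need groups of more than three rows.** For these we solve a new weighted packing problem, which contains Simplex Matching (Theorem 6).

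Our algorithm and our first reduction apply to all monotone principles. The dichotomy does not: Proposition 1 shows that the criterion can fail for a non-convex principle that admits single rows. We do not classify that remaining class.

### 1.3 Related Work

Hardness of $k$-anonymity for $k\ge3$ is due to [17], and it holds on binary tables for $k=3$ [3]. Xiao, Yi and Tao [22] proved hardness of $l$-diversity for $l\ge3$. Blocki and Williams [2] solved 2-anonymity using the Simplex Matching algorithm of Anshelevich and Karagiozova [1]. They also proved hardness of a form of 2-diversity with three sensitive attributes. The 2-diversity algorithm of [13] uses Simplex Matching as well. We know of no earlier classification of principles by exact solvability.

Factor-critical graphs are familiar from *unweighted* graph packing. Packing by edges and factor-critical subgraphs is polynomial [6, 10], and Loebl and Poljak [14] classified packing by edges and one further graph. Our Lemma 2 uses the Gallai–Edmonds decomposition in the manner of that work. Our second reduction follows Feder's idea [8] that a failure of $\Delta$-matroid exchange provides fan-out.

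The closest weighted result is due to Pap [18]. It handles edges and allowed odd cycles of bounded length, where a cycle costs half the sum of its edges. Odd cycles are the only factor-critical graphs that convex principles require, but other principles require more.

For weighted general factors, Dudycz and Paluch [7] and Kobayashi [11] developed local search. Shao and Živný [20] and Shao and Xu [19] showed that one local step restores optimality after one constraint is changed. Our algorithm follows this scheme. Its invariant is a variant of the valuated $\Delta$-matroid condition of [5], and we maintain it under an operation like the composition of [4]. Our odd groups are not given by degree constraints, so we prove what we need directly.

### 1.4 Paper Organization

Section 2 gives the definitions and states the dichotomy. Section 3 contains the reductions and Section 4 the algorithm. Sections 5 and 6 apply the results to $t$-closeness and 2-diversity. Section 7 concludes.

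## 2 Preliminaries

A table $\mathcal T$ has $n$ rows, $m$ quasi-identifier (QI) columns and one sensitive attribute (SA). Row $v$ has SA value $\sigma(v)\in\{1,\dots,s\}$, where $s$ is fixed. A *group* is a nonempty set of rows.

Let $D(G)$ be the number of QI columns that are not constant on a group $G$, and put $cost(G)=|G|\,D(G)$. The cost of a partition is the sum of the costs of its groups. Since $D$ is monotone under inclusion, splitting a group never increases the cost.

The *histogram* $h(G)\in\mathbb Z_{\ge0}^s$ counts the SA values in $G$. We write $|x|=\sum_i x_i$, denote the unit vectors by $e_i$, and let $\Delta$ be the simplex of distributions on the SA values.

### 2.1 Privacy Principles

A *principle* is a fixed set $\mathcal M$ of nonzero histograms. These histograms, and the groups that have them, are *admissible*. We call $\mathcal M$

- *monotone* if it is closed under addition, so that merging safe groups is safe (cf. [16]);
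- *convex* if $\mathcal M=\{x\ne0: x/|x|\in K\}$ for a convex set $K\subseteq\Delta$;
- *singleton-free* if it contains no $e_i$.

Convex principles are monotone. We make no closedness or computability assumption on $K$ or $\mathcal M$.

**Problem 1** ($\mathcal M$-Anonymization). Given a table with admissible histogram, find a minimum-cost partition into admissible groups.

An admissible group is *irreducible* if it has no partition into two or more admissible groups. The *compatibility graph* $\Gamma(G)$ has the rows of $G$ as vertices and the admissible pairs as edges.

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Such a graph is connected and has odd order. Examples are a single vertex and an odd cycle.

An admissible group $G$ is *basic* if $|G|=2$ or $\Gamma(G)$ is factor-critical. We say that $\mathcal M$ is of *matching type* if every irreducible group is basic. Equivalently, every admissible group can be partitioned into basic groups.

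**Theorem 1.** *Let $\mathcal M$ be a monotone principle that is convex or singleton-free. Then $\mathcal M$-Anonymization is solvable in polynomial time if $\mathcal M$ is of matching type, and is NP-hard otherwise.*

Theorem 1 follows from Theorems 2 and 5 below. We first translate the criterion into geometry. Let $\mathcal C$ be the convex cone generated by the admissible histograms of size at most two.

**Lemma 1.** *If $\mathcal M$ is of matching type, then $\mathcal M\subseteq\mathcal C$. The converse holds if $\mathcal M$ is convex.*

*Proof.* A basic group $G$ with at least three rows satisfies $(|G|-1)h(G)=\sum_{v\in G}h(G-v)$, and each $G-v$ splits into admissible pairs. So all basic groups have histograms in $\mathcal C$, which proves the first claim.

Now let $\mathcal M\subseteq\mathcal C$ be convex, and let $G$ be irreducible with histogram $x$. Since $e_i\in\mathcal M$ implies $2e_i\in\mathcal M$, the vector $x$ is a nonnegative combination of admissible vectors $e_i+e_j$, with $i=j$ allowed. Hence there is a symmetric nonnegative matrix $(w_{ij})$ with row sums $x_i$ such that $w_{ij}>0$ implies $e_i+e_j\in\mathcal M$.

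The $G\times G$ matrix with entries $w_{\sigma(u)\sigma(v)}/(x_{\sigma(u)}x_{\sigma(v)})$ is doubly stochastic. By Birkhoff's theorem, some permutation $\pi$ of $G$ has $e_{\sigma(u)}+e_{\sigma(\pi(u))}\in\mathcal M$ for all $u$. The SA distribution of a cycle of $\pi$ is an average of the points $(e_{\sigma(u)}+e_{\sigma(\pi(u))})/2\in K$, so every cycle is admissible.

By irreducibility, $\pi$ is a single cycle. If $|G|\ge3$, it is a Hamiltonian cycle of $\Gamma(G)$. Its length is odd, since otherwise $G$ would split into pairs. Thus $G$ is basic. ∎

The half-integral points of $\Delta$ are the points $(e_i+e_j)/2$, with $i=j$ allowed. So a convex principle is of matching type exactly when **every rational point of $K$ is a convex combination of half-integral points of $K$**. For a rational polytope, this means that all vertices are half-integral.

### 2.2 Known Facts

**Fact 1** ([9]). *For each fixed $q\ge3$, the following problems are NP-hard.*

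1. *$q$-Dimensional Matching: given $q$ disjoint classes of size $N$ and a set of tuples with one element from each class, decide whether $N$ of the tuples are pairwise disjoint.*
2. *Given a $q$-partite graph with classes of size $N$, decide whether its vertices can be partitioned into $q$-cliques.*

For the second problem with $q=3$, apply the usual reduction of [9] to 3-Dimensional Matching. For each triple, it adds a triangle on new copies $u'$ of the three elements $u$. For each of these $u$, it also adds a new edge with both ends joined to $u$ and $u'$. Giving $u'$ the class of $u$ makes the graph tripartite with equal classes.

For $q>3$, repeat a coordinate in the first problem. In the second, add classes that are completely joined to all other classes.

**Fact 2** (Gallai–Edmonds; see [15]). *Every graph $\Gamma$ has a vertex set $A$ such that each component of $\Gamma-A$ is factor-critical or has a perfect matching, and $A$ can be matched into distinct factor-critical components.*

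**Fact 3** (Mendelsohn–Dulmage; see [15]). *In a bipartite graph, suppose that one matching covers a set of left vertices and another covers a set of right vertices. Then a single matching covers both sets.*

## 3 NP-hardness Results

**Theorem 2.** *Let $\mathcal M$ be monotone, and convex or singleton-free. If $\mathcal M$ is not of matching type, then $\mathcal M$-Anonymization is NP-hard.*

We use two reductions. The first treats $\mathcal M\not\subseteq\mathcal C$, which by Lemma 1 includes all convex cases of the theorem.

The difficulty is that an arbitrary principle may admit infinitely many kinds of irreducible groups, as well as single rows that cost nothing. We control them by making the cost of a group essentially quadratic in its size.

**Theorem 3.** *If $\mathcal M$ is monotone and $\mathcal M\not\subseteq\mathcal C$, then $\mathcal M$-Anonymization is NP-hard, even with binary QIs.*

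*Proof.* Choose $x_0\in\mathcal M\setminus\mathcal C$. The cone $\mathcal C$ is finitely generated, so Farkas' lemma gives $\varphi\in\mathbb R^s$ with $\varphi\cdot z\le0$ on $\mathcal C$ and $\varphi\cdot x_0>0$. Scale $\varphi$ so that $\varphi\cdot x_0>|x_0|^2$. Put $g(1)=0$ and $g(k)=k$ for $k\ge2$, and define
$$f(z)=\frac{\varphi\cdot z}{|z|}-g(|z|)\qquad(z\in\mathcal M).$$

We have $f(x_0)>0$, and $f(z)\le0$ when $|z|\le2$. Only finitely many $z$ have $f(z)\ge0$, because the first term is bounded. Thus $f$ has a maximum $\mu>0$. Let $x$ be a maximizer of largest size, and put $q=|x|$. Then $q\ge3$, and there is a constant $\gamma>0$ such that $f(z)\le\mu-\gamma$ whenever $|z|>q$.

Let $H=(V,E)$ be an instance of the clique partition problem in Fact 1, with $n=qN$ vertices. The rows of our table are the vertices. Assign one SA value to each class so that a set with one vertex from every class has histogram $x$. The table then has the admissible histogram $Nx$.

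Choose a polynomially bounded integer $W\ge n$ with $W\gamma>2n|E|$. The QI columns are the indicator vector of each edge, together with $W-\deg(v)$ copies of the indicator vector of each vertex $v$. Every row has exactly $W$ ones. Let $E(G)$ be the set of edges inside $G$. Counting non-constant columns gives
$$D(G)=Wg(|G|)-\beta(G),\qquad 
\beta(G)=\begin{cases}2|E(G)|&\text{if }|G|=2,\\ |E(G)|&\text{otherwise.}\end{cases}$$

Let $\mathcal P$ be a partition into admissible groups. Since $\sum_{G\in\mathcal P}\varphi\cdot h(G)=N\varphi\cdot x=n(\mu+q)$, we have
$$cost(\mathcal P)=Wnq+W\sum_{G\in\mathcal P}|G|\bigl(\mu-f(h(G))\bigr)-\sum_{G\in\mathcal P}|G|\,\beta(G).\tag{1}$$
Every term of the first sum is nonnegative. We claim that the optimum is at most $Wnq-n\binom q2$ if and only if $H$ has a partition into $q$-cliques.

For the "if" direction, every $q$-clique has histogram $x$. It is therefore admissible, and (1) gives exactly the stated cost.

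For the "only if" direction, let $\mathcal P$ meet the bound. A group with more than $q$ rows would give $cost(\mathcal P)\ge Wnq+W\gamma-2n|E|>Wnq$, so there is none. For $|G|\le q$ we have $\beta(G)\le\binom q2$, with equality only if $G$ is a $q$-clique; here we use $q\ge3$. By (1), equality holds for every group. ∎

A non-convex principle can lie in $\mathcal C$ without being of matching type. For example, take $s=2$ and admit a histogram if its entries are both even or both at least 3. Then $(3,3)$ is irreducible and not basic. The next lemma extracts a gadget from every such principle.

**Lemma 2.** *Let $\mathcal M$ be monotone, singleton-free and not of matching type. Then there are an admissible group $R$, a partition $R=X\cup L$ and a row $r\in L$, with $X$ admissible or empty and $|L|\ge3$, such that one of the following holds.*

- *(a) The only admissible subset of $R$ that contains $X\cup\{r\}$ is $R$.*
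- *(b) No admissible subset of $R-r$ properly contains $X$.*

*Proof.* Let $R$ be a smallest admissible group that has no partition into basic groups. Then $|R|\ge3$, and every proper admissible subset of $R$ has such a partition.

Apply Fact 2 to $\Gamma(R)$. Call a factor-critical component of $\Gamma(R)-A$ *bad* if it is not admissible.

Suppose that the bad components can be matched to distinct neighbors in $A$. By Fact 3, we can match $A$ into distinct factor-critical components so that every bad one is used. Each used component, together with its partner, splits into admissible pairs. Every other component is basic or has a perfect matching. This partitions $R$ into basic groups, a contradiction.

By Hall's theorem, there is therefore a family $\mathcal K$ of bad components whose neighborhood $A'\subseteq A$ satisfies $|A'|<|\mathcal K|$.

**Case 1: $A'=\emptyset$.** A member $Q$ of $\mathcal K$ is an inadmissible factor-critical component of $\Gamma(R)$, and $Q\ne R$. If $R\setminus Q$ is a single row, that row is also such a component, and we use it as $Q$ instead. Thus we may assume $|R\setminus Q|\ge2$.

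Choose $r\in Q$, and put $X=Q-r$ and $L=R\setminus X$. Then $X$ splits into admissible pairs and $|L|\ge3$. A proper admissible subset of $R$ containing $Q$ would split into basic groups. These are connected in $\Gamma(R)$, so some of them would partition $Q$, making $Q$ admissible. Hence (a) holds.

**Case 2: $A'\ne\emptyset$.** Choose $r\in A'$, and let $X$ be maximal among the subsets of $R-r$ that are admissible or empty. Then (b) holds, and it remains to show that $L=R\setminus X$ has at least three rows.

Partition $X$ into basic groups. For each odd group $B$ that meets $A'$, discard one row of $B\cap A'$ and split the rest into admissible pairs. The resulting basic groups cover $X\setminus A'$, and only pairs among them meet $A'$.

Let $Q\in\mathcal K$ be contained in $X$. Since $Q$ is not admissible, one of these groups meets both $Q$ and its complement. Being connected, that group meets $A'$. It is therefore a pair joining $Q$ to $A'-r$. Different components use different rows of $A'-r$, so at most $|A'|-1\le|\mathcal K|-2$ members of $\mathcal K$ are contained in $X$. Thus $L$ contains $r$ and at least two other rows. ∎

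**Theorem 4.** *If $\mathcal M\subseteq\mathcal C$ is monotone, singleton-free and not of matching type, then $\mathcal M$-Anonymization is NP-hard.*

*Proof.* Take $R,X,L,r$ from Lemma 2. Since $h(R)\in\mathcal C$, each $\ell\in L$ has a *partner value* $\bar\sigma(\ell)$ such that $z_\ell=e_{\sigma(\ell)}+e_{\bar\sigma(\ell)}$ is admissible.

We reduce from $|L|$-Dimensional Matching. Let the classes be $U_\ell$ for $\ell\in L$, each of size $N$, and let the tuple set be $S$. We may assume $|S|\ge N$. Write $\tau(\ell)$ for the element of a tuple $\tau$ in $U_\ell$.

We specify the rows together with certain sets of rows, called *cells*. For each $\tau\in S$, take a copy $R_\tau$ of $R$ and make it a cell. Denote the copies of $X$ and $\ell$ by $X_\tau$ and $\ell_\tau$. Each element of each class also becomes a row. The rest depends on the case in Lemma 2.

- In case (a), give the elements of $U_\ell$ the value $\sigma(\ell)$. For every $\tau$ and $\ell$, add a row $w_{\tau\ell}$ with value $\bar\sigma(\ell)$, and add the cells $\{\ell_\tau,w_{\tau\ell}\}$ and $\{w_{\tau\ell},\tau(\ell)\}$.
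- In case (b), give the elements of $U_\ell$ the value $\bar\sigma(\ell)$. For every $\tau$ and $\ell$, add the cell $\{\ell_\tau,\tau(\ell)\}$.

The histogram of the table is, respectively,
$$Nh(R)+(|S|-N)h(X)+|S|\sum_{\ell}z_\ell\qquad\text{or}\qquad (|S|-N)h(R)+Nh(X)+N\sum_\ell z_\ell .$$
Both are admissible by monotonicity.

Create one QI column for each cell. As in [17, 13], it has the entry 0 on the cell and pairwise distinct nonzero entries elsewhere. Two cells share at most one row, and admissible groups have at least two rows. So with $m$ cells, an admissible group has $D(G)=m-1$ if it lies in a cell, and $D(G)=m$ otherwise.

Call an admissible partition *local* if every group lies in a cell. The optimum equals $n(m-1)$ exactly when a local partition exists. We show that this happens exactly when $S$ contains $N$ disjoint tuples.

Suppose first that $N$ disjoint tuples are chosen. We form a local partition as follows, omitting $X_\tau$ if it is empty.

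- In case (a), use $R_\tau$ and the pairs $\{w_{\tau\ell},\tau(\ell)\}$ for each chosen tuple. For every other tuple, use $X_\tau$ and the pairs $\{\ell_\tau,w_{\tau\ell}\}$.
- In case (b), use $X_\tau$ and the pairs $\{\ell_\tau,\tau(\ell)\}$ for each chosen tuple. For every other tuple, use $R_\tau$.

Conversely, consider a local partition, and let $Y_\tau$ be the union of its groups inside $R_\tau$. This set is admissible or empty, and it contains $X_\tau$. Each $u\in U_r$ is paired with a row belonging to a tuple $\tau$ with $\tau(r)=u$. Choose that tuple.

- In case (a), $u$ is paired with $w_{\tau r}$. Then $r_\tau\in Y_\tau$, so $Y_\tau=R_\tau$. Hence every $w_{\tau\ell}$ is paired with $\tau(\ell)$.
- In case (b), $u$ is paired with $r_\tau$. Then $r_\tau\notin Y_\tau$, so $Y_\tau=X_\tau$. Hence every $\ell_\tau$ is paired with $\tau(\ell)$.

Each element lies in only one group, so the $N$ chosen tuples are disjoint. ∎

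Theorem 2 follows from Lemma 1 and Theorems 3 and 4.

## 4 An Exact Algorithm

**Theorem 5.** *If $\mathcal M$ is monotone and of matching type, then $\mathcal M$-Anonymization is solvable in polynomial time.*

We will reduce it to the following problem.

**Problem 2** (Critical Matching). We are given a graph $(V,E)$ with edge costs $c(uv)$, and a list $\mathcal B$ of vertex sets, called *blocks*, with costs $c(B)$. For each block $B$, there are reals $(\alpha_v)_{v\in B}$ such that

1. $\sum_{v\in B}\alpha_v\le c(B)$, and
2. the edges $uv$ inside $B$ with $c(uv)\le\alpha_u+\alpha_v$ form a factor-critical graph $\Gamma_B$ on $B$.

Find a minimum-cost partition of $V$ into edges and blocks, or report that none exists.

In Simplex Matching [1], each block is a triangle that costs at least half the sum of its edges. This is the special case obtained by solving $\alpha_u+\alpha_v=c(uv)$ on each triangle.

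**Theorem 6.** *Critical Matching can be solved with at most $|V|(|\mathcal B|+|V|)$ minimum-cost perfect matching computations, and hence in strongly polynomial time.*

The algorithm inserts vertices one by one. We will show that each insertion creates or dissolves only one block. To do so, we assemble the instance from small pieces while preserving an exchange property.

A *system* consists of a finite ground set and finitely many *configurations*. A configuration $\omega$ has a set $X(\omega)$ of covered elements, a set $\mathcal B(\omega)$ of blocks and a cost $c(\omega)$. We require that some configuration cover nothing. Define the distance
$$\rho(\omega,\omega')=|X(\omega)\triangle X(\omega')|+|\mathcal B(\omega)\triangle\mathcal B(\omega')|.$$
Given real prices $y$ on the ground set, the *value* of $\omega$ is $y(X(\omega))-c(\omega)$, where $y(X)=\sum_{v\in X}y_v$. Configurations of maximum value are *optimal*.

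A set $O$ of configurations has the *exchange property* if, for all $\omega,\omega^*\in O$ and $r\in X(\omega)\triangle X(\omega^*)$, there is $\omega'\in O$ with
$$r\in X(\omega)\triangle X(\omega')\quad\text{and}\quad\rho(\omega,\omega')\le2.$$
We then say that $\omega'$ arises by *exchange at $r$ from $\omega$*. A system is *good* if its set of optimal configurations has the exchange property for all prices.

The *piece* of an edge is the system on its two ends with two configurations: the empty one and the edge at its cost. It is clearly good.

The *piece* of a block $B$ has ground set $B$ and two kinds of configurations. One is the block itself, which covers $B$, has block set $\{B\}$ and costs $c(B)$. The others are the matchings of $\Gamma_B$. They have no blocks and are charged $\alpha_u+\alpha_v$ for each edge $uv$.

**Lemma 3.** *The piece of a block is good.*

*Proof.* Put $y'_v=y_v-\alpha_v$ and $\delta=c(B)-\sum_v\alpha_v\ge0$. A matching that covers $X$ has value $y'(X)$, and the block has value $y'(B)-\delta$. Let $\omega,\omega^*$ be optimal and differ at $r$.

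If both are matchings, $r$ is an end of a path in their symmetric difference. Switching this path in both matchings preserves their total value, so both results are optimal. The one obtained from $\omega$ is as required.

Otherwise one of the two is the block, and the other is a matching that misses $r$. Comparing the block with a perfect matching of $\Gamma_B-v$ gives $y'_v\ge\delta\ge0$ for every $v$. Consequently, if an optimal matching misses $v$, then a perfect matching of $\Gamma_B-v$ is also optimal.

If $\omega$ is the block, take a perfect matching of $\Gamma_B-r$. If $\omega$ is a matching that misses only $r$, take the block. In both cases the distance is 2. Finally, if $\omega$ also misses some $v\ne r$, replace $\omega^*$ by a perfect matching of $\Gamma_B-v$ and use the case of two matchings. ∎

In a *disjoint union* of pieces, we choose a configuration in each piece independently and add the costs. The union is good, because an exchange can be made inside the piece containing $r$.

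To *merge* two elements $u,v$ of a system, delete the configurations that cover both. Then replace $u,v$ by one element $w$, which is covered whenever $u$ or $v$ was.

**Lemma 4.** *Merging two elements of a good system gives a good system.*

*Proof.* Fix prices in the new system, and give both $u$ and $v$ the price of $w$. Let $O_0$, $O_u$ and $O_v$ be the sets of best configurations among those covering, respectively, neither element, only $u$, and only $v$. The set $O_0$ is nonempty. The new optimal set $O$ is a union of some of these three sets.

In the old system, make the price of $v$ very low and vary the price of $u$. Each of $O_0$, $O_u$ and $O_0\cup O_u$, if nonempty, is then the optimal set for some choice. So these sets have the exchange property, and merging does not change distances within them. The same holds for $O_v$ and $O_0\cup O_v$.

Let $\omega,\omega^*\in O$ differ at $r$. If both lie in $O_0\cup O_u$, use exchange in $O\cap(O_0\cup O_u)$, at $u$ if $r=w$. The case of $O_0\cup O_v$ is symmetric.

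We may therefore assume that $\omega\in O_u$ and $\omega^*\in O_v$. Then $O\supseteq O_u\cup O_v$ and $r\ne w$. Let $\rho^-$ be the distance computed without $u$ and $v$. On $O_u\cup O_v$ it equals the new distance. Call a configuration *switched* if it differs from $\omega$ at $r$. We need a switched member of $O_u\cup O_v$ within $\rho^-$-distance 2 of $\omega$.

**Case 1: $O_u$ has a switched member.** Use exchange in $O_u$.

**Case 2: $O_0$ has a switched member, but $O_u$ has none.** Exchange at $r$ from $\omega$ in $O_0\cup O_u$ gives a switched configuration $\omega_0$, which must lie in $O_0$. It differs from $\omega$ at $r$ and $u$, and hence nowhere else. Exchange at $v$ from $\omega_0$ in $O_0\cup O_v$ gives $\omega_1\in O_v$ with $\rho^-(\omega_0,\omega_1)\le1$.

If $\omega_1$ is switched, we are done. Otherwise it differs from $\omega_0$ at $r$, so $\rho^-(\omega,\omega_1)=0$. Since $\omega^*\in O_v$ is switched, exchange at $r$ from $\omega_1$ in $O_v$ gives the required configuration.

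**Case 3: neither $O_0$ nor $O_u$ has a switched member.** Exchange at $u$ from $\omega$ in $O_0\cup O_u$ gives $\omega_0\in O_0$ with $\rho^-(\omega,\omega_0)\le1$. It is not switched, while $\omega^*$ is. Exchange at $r$ from $\omega_0$ in $O_0\cup O_v$ therefore gives a switched configuration $\omega_1$, which must lie in $O_v$. One unit of its distance from $\omega_0$ is spent on $v$, so $\rho^-(\omega,\omega_1)\le2$. ∎

*Proof of Theorem 6.* For each vertex that is not already a block by itself, add it as a block of prohibitively large cost. Single vertices satisfy the conditions of Problem 2. Every $U\subseteq V$ now has an optimal partition, whose cost we denote by $OPT(U)$. The original instance is feasible exactly when an optimal partition of $V$ uses no added block.

Let $\mathcal P$ be an optimal partition of $U$, and let $v\notin U$. We claim that some optimal partition of $U+v$ has a block set that differs from that of $\mathcal P$ in exactly one block.

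Form the disjoint union of the pieces of all edges and blocks inside $U+v$, and merge the copies of each vertex. By Lemmas 3 and 4, the resulting system is good. Every packing of edges and blocks is a configuration of the same cost. Conversely, every configuration gives a packing with the same covered set, the same blocks and no greater cost.

Put very large prices on $U$, and give $v$ the price $OPT(U+v)-OPT(U)$. The optimal configurations are then the cheapest ones covering exactly $U$ and the cheapest ones covering $U+v$. Exchange at $v$ from $\mathcal P$ gives an optimal partition of $U+v$ in which at most one block has changed. Blocks have odd size, so exactly one has changed. This proves the claim.

The algorithm starts with $U=\emptyset$. To insert $v$, it tries each block inside $U+v$ in turn, adding it to or removing it from the current block set. If the resulting blocks are disjoint, it computes a minimum-cost perfect matching on the remaining vertices of $U+v$. It keeps the cheapest partition found, which is optimal by the claim. ∎

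*Proof of Theorem 5.* We first show that irreducible groups have bounded size. Let $z_1,\dots,z_k$ be the admissible histograms of size two. An irreducible group of odd size is factor-critical, so its histogram has the form $e_i+\sum_j n_jz_j$ with integers $n_j\ge0$. Fix one such representation for each of these histograms.

For a given $i$, no two of the vectors $(n_j)$ are comparable coordinatewise. Otherwise the larger group would split into the smaller one and some admissible pairs. By Dickson's lemma, antichains in $\mathbb Z_{\ge0}^k$ are finite. So there are finitely many irreducible histograms, and we can list all irreducible groups of a table in polynomial time.

Take the admissible pairs as edges and the irreducible odd groups as blocks, with their suppression costs. For a block $B$, put $\alpha_v=D(B)$ for all $v\in B$. Then $\sum_v\alpha_v=cost(B)$, and every pair inside $B$ costs at most $2D(B)$. Hence $\Gamma_B=\Gamma(B)$ is factor-critical, and we have an instance of Critical Matching. Some optimal anonymization uses only irreducible groups, so Theorem 6 finds one. ∎

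This completes the proof of Theorem 1. We finish the section by showing that its hypothesis cannot simply be dropped.

**Proposition 1.** *Let $s=2$, and admit a nonzero $x$ if $x_1\ge2$ or $x_2$ is even. This principle is monotone and not of matching type, but it is solvable in polynomial time.*

*Proof.* Monotonicity is immediate. The irreducible histograms are $(1,0)$, $(0,2)$ and $(2,1)$, and the last is not basic.

For each row $v$ of value 2, let $G_v$ be a cheapest group consisting of $v$ and two rows of value 1. Use weighted matching to partition the rows of value 2 optimally into pairs and single rows, charging $cost(G_v)$ for a single row $v$ (or $\infty$ if $G_v$ does not exist). The result is a lower bound on the optimum.

If $G_u$ and $G_v$ intersect for two single rows $u,v$, then
$$cost(\{u,v\})\le2\bigl(D(G_u)+D(G_v)\bigr)\le cost(G_u)+cost(G_v),$$
so we may pair $u$ with $v$. Repeating this makes the triples disjoint. Unused rows of value 1 stay alone at no cost, and the lower bound is attained. ∎

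## 5 Classification of $t$-Closeness

Fix a metric $d$ on $s\ge2$ values, with maximum distance 1 and positive distances between distinct values. Fix also a rational distribution $p$ with full support and a threshold $t\in[0,1]$. We consider $t$-Closeness on tables whose overall SA distribution is $p$. A group is admissible when its distribution lies in the polytope
$$K=\{a\in\Delta:\mathrm{EMD}(a,p)\le t\}.$$
Here $\mathrm{EMD}(a,p)$ is the least cost of transporting $p$ to $a$ under $d$. By linear programming duality, it equals the maximum of $f\cdot(a-p)$ over all $f$ with $|f_i-f_j|\le d(i,j)$ for all $i,j$.

**Theorem 7.** *The problem is solvable in polynomial time in the following cases.*

1. *$t\ge\max_i\sum_jp_jd(i,j)$, so that every group is admissible.*
2. *$p=(1/2,1/2)$ and $t=0$.*
3. *$s=2$, $p_{\min}\le1/4$ and $t=1/2-p_{\min}$, where $p_{\min}=\min(p_1,p_2)$.*

*In all other cases it is NP-hard, even with binary QIs.*

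*Proof.* We first show that the principle defined by $K$ is of matching type exactly in these three cases.

If $t=0$, then $K=\{p\}$, which is half-integral exactly in case 2. If $t>0$, then $K$ contains a neighborhood of $p$ in $\Delta$, so its rational points are dense in it. By Lemma 1, the principle is of matching type exactly when all vertices of $K$ are half-integral.

Case 1 says that $K=\Delta$. For $s=2$, identify $K$ with $[p_{\min}-t,\,p_{\min}+t]\cap[0,1]$. For $t>0$, the only other possibility with half-integral ends is $[0,1/2]$, which is case 3.

It remains to show that if $t>0$, $K\ne\Delta$ and all vertices of $K$ are half-integral, then $s=2$. The polytope $K$ has a facet $F$ that is not contained in the boundary of $\Delta$. A point $b$ in the relative interior of $F$ has full support and satisfies $\mathrm{EMD}(b,p)=t$. Let $f$ be dual optimal for $b$. The inequality $f\cdot(a-p)\le t$ holds on $K$ and is tight at $b$, so it is tight on all of $F$.

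Thus $f$ is dual optimal for every $a\in F$. By complementary slackness, an optimal transport from $p$ to $a$ moves mass from $i$ to $j\ne i$ only if $f_j-f_i=d(i,j)>0$. Therefore, for all $a\in F$,
$$a_i\ge p_i\ \text{ if $i$ maximizes } f,\qquad a_j\le p_j\ \text{ if $j$ minimizes } f.\tag{2}$$

Fix a maximizer $i$. Every vertex of $F$ has positive $i$-th coordinate, so it has the form $(e_i+e_j)/2$. Since $b$ has full support, $(e_i+e_j)/2$ is a vertex of $F$ for every $j\ne i$. As $f\cdot a$ is constant on $F$, all $j\ne i$ have the same value $f_j$, and so they all minimize $f$. Now (2) gives $p_j\ge1/2$ for all $j\ne i$. Since $p_i>0$, this forces $s=2$.

The three cases are therefore polynomial by Theorem 5. In all other cases, Lemma 1 and Theorem 3 give hard binary tables with histogram $Nx$, for a fixed admissible $x$. We must still arrange that the overall distribution is $p$. For $t=0$, this holds automatically.

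For $t>0$, choose a large constant $\lambda$ such that $\lambda p$ is integral and $\lambda p-x$ is an admissible histogram. This is possible because $p$ has full support and the normalization of $\lambda p-x$ tends to $p$. We now pad the table as in [13].

If the table has $n$ rows and $m$ QIs, add rows with total histogram $N(\lambda p-x)$ and all QIs equal to 0. Then add $nm+1$ columns that are 0 on the old rows and 1 on the new rows. The new table has distribution $p$, and the new rows form an admissible group of cost zero. A group mixing old and new rows costs more than $nm$, which is an upper bound on the old optimum. So the optimum is unchanged. ∎

**Corollary 1.** *For every constant $t\in[0,1)$, $t$-Closeness is NP-hard even when the sensitive attribute and all QIs are binary.*

*Proof.* Take $s=2$ and a rational $p_{\min}$ with $0<p_{\min}<\min(1/2,\,1-t)$ and $p_{\min}\ne1/2-t$. ∎

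## 6 Variants of 2-Diversity

Several sensitive attributes can be treated as one attribute over the product alphabet. We assume that each attribute has at least two values.

**Corollary 2.** *Over fixed sensitive alphabets, the following statements hold.*

1. *Distinct 2-diversity is NP-hard for every $s\ge2$.*
2. *Entropy 2-diversity is polynomial for $s=2$ and NP-hard for $s\ge3$.*
3. *Frequency 2-diversity, imposed on each sensitive attribute, is polynomial for one or two attributes and NP-hard for three or more.*

*All hardness results hold with binary QIs.*

*Proof.* These principles are convex and singleton-free. In the first two, no vector of $\mathcal C$ has an entry exceeding half of its size. However, $(2,1)$ is distinct 2-diverse, and $(4,1,1)$ has entropy $\log_23-1/3>1$. So Theorem 3 applies. For $s=2$, the entropy principle has $K=\{(1/2,1/2)\}$, and Theorem 5 applies.

For frequency 2-diversity on one attribute, $2K=\{a\in[0,1]^s:|a|=2\}$ has integral vertices. On two attributes, $2K$ is the set of fractional matchings of total size 2 in a complete bipartite graph. This set is given by a network flow problem with integer data, so its vertices are integral too.

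On three attributes, the four rows $000,011,101,110$ form an admissible group. No one or two rows with these values are admissible, so its histogram lies outside $\mathcal C$. For more attributes, repeat the last coordinate. ∎

Finally, here is a tractable principle for which pairs and triples do not suffice. Arrange five diseases in a cycle, and require that any two neighboring diseases together fill at most half of a group.

Every $a\in\Delta$ can be written uniquely as $\sum_j\lambda_j(e_j+e_{j+2})/2$ with $\sum_j\lambda_j=1$, where indices are taken modulo 5. Then $a_i+a_{i+1}=(1-\lambda_{i+2})/2$. So $K$ is the simplex spanned by the five half-integral points $(e_j+e_{j+2})/2$, and the problem is polynomial.

No group of one or three rows is admissible. Hence the group containing each disease once is irreducible, and it is the only feasible partition of a table with those five rows.

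## 7 Conclusions

For convex and for singleton-free monotone principles over a fixed sensitive alphabet, optimal suppression is polynomial when the irreducible groups are pairs or factor-critical, and NP-hard otherwise. This explains why frequency 2-diversity is easy while its other readings are hard, and it settles $t$-closeness for all parameter values.

Two questions remain. The first concerns non-convex monotone principles that admit single rows and lie in $\mathcal C$ without being of matching type. Proposition 1 shows that the triangle inequality can make such a principle tractable. The second is whether Theorem 4 holds over a bounded QI alphabet, as Theorem 3 does.

## References

[1] E. Anshelevich and A. Karagiozova. Terminal backup, 3D matching, and covering cubic graphs. *SIAM J. Comput.* 40, 2011.

[2] J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. *ICALP*, 2010. arXiv:1004.3811.

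[3] P. Bonizzoni, G. Della Vedova and R. Dondi. The $k$-anonymity problem is hard. arXiv:0707.0421.

[4] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Math.* 8, 1995.

[5] N. Cheung, T. Chin, G. Liu and C. Vinzant. Valuated delta matroids and principal minors of Hermitian matrices. *Algebraic Combinatorics* 9, 2026.

[6] G. Cornuéjols, D. Hartvigsen and W. Pulleyblank. Packing subgraphs in a graph. *Oper. Res. Lett.* 1, 1982.

[7] S. Dudycz and K. Paluch. Optimal general matchings. *WG*, 2018. arXiv:1706.07418.

[8] T. Feder. Fanout limitations on constraint systems. *Theoret. Comput. Sci.* 255, 2001.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] P. Hell and D. G. Kirkpatrick. Packings by cliques and by finite families of graphs. *Discrete Math.* 49, 1984.

[11] Y. Kobayashi. Optimal general factor problem and jump system intersection. *Math. Program.* 210, 2025.

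[12] N. Li, T. Li and S. Venkatasubramanian. $t$-Closeness: privacy beyond $k$-anonymity and $l$-diversity. *ICDE*, 2007.

[13] H. Liang and H. Yuan. On the complexity of $t$-closeness anonymization and related problems. arXiv:1301.1751, 2013.

[14] M. Loebl and S. Poljak. Efficient subgraph packing. *J. Combin. Theory Ser. B* 59, 1993.

[15] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[16] A. Machanavajjhala, D. Kifer, J. Gehrke and M. Venkitasubramaniam. $l$-Diversity: privacy beyond $k$-anonymity. *ACM Trans. Knowl. Discov. Data* 1, 2007.

[17] A. Meyerson and R. Williams. On the complexity of optimal $k$-anonymity. *PODS*, 2004.

[18] G. Pap. Weighted restricted 2-matching. *Math. Program.* 119, 2009.

[19] S. Shao and C. Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

[20] S. Shao and S. Živný. Real-weighted general factors on subcubic graphs. *Math. Program.*, 2026. arXiv:2301.11761.

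[21] L. Sweeney. $k$-Anonymity: a model for protecting privacy. *Int. J. Uncertain. Fuzziness Knowl.-Based Syst.* 10, 2002.

[22] X. Xiao, K. Yi and Y. Tao. The hardness and approximation algorithms for $l$-diversity. *EDBT*, 2010. arXiv:0912.5426.
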